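\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Fully-Dynamic Coresets in Nearly Optimal Worst-Case Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $\eps$-coreset is a small weighted subset of the input on which every feasible solution has its true cost up to a factor $1\pm\eps$. Henzinger and Kale maintain a coreset under insertions and deletions by rerunning a static construction $O(\log n)$ times per update, so each update takes longer than writing down the coreset. We remove this bottleneck for constructions based on sensitivity sampling. Suppose that a static algorithm computes sensitivity bounds of sum $\sigma$ in time $t$ per point, and let $Q$ be the finite set of feasible solutions. We maintain a coreset of the static size $O(\eps^{-2}\sigma\log(n|Q|))$ with worst-case update time $O(\eps^{-1}\sigma t\log^2 n)$ against an adaptive adversary. This improves their update time by a factor of $\eps^{-1}\log(n|Q|)\log n$.

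For $k$-median and $k$-means in general metrics, we maintain a coreset of the optimal size $O(\eps^{-2}k\log n)$ with worst-case update time $O(k\log n+\eps^{-1}\log^3 n)$, again against an adaptive adversary. The best previous worst-case bound was $\tilde O(k^2/\eps^2)$, and near-linear dependence on $k$ was known only with amortization.

We also show that both results are nearly tight. Update time $\tilde\Omega(\sigma/\eps)$ is necessary if the static algorithm is used as a black box, and $\Omega(k+1/\eps)$ is necessary for $k$-median and $k$-means.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A standard way to cluster a large data set is to replace it by a coreset and to cluster the coreset instead. When the data set changes, the coreset has to follow it. We study how much work a single change can force.

The input is a set $X$ of points from a universe $U$, with positive weights $w(x)$. A problem is given by a set $Q$ of feasible solutions and a \emph{linear} cost
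\[
 c(S,X)=\sum_{x\in X}w(x)\,c_S(x),\qquad S\in Q,\quad c_S(x)\ge 0 .
\]
We write $c(S,x)=w(x)c_S(x)$ for the cost of one weighted point. In \emph{$k$-median} ($z=1$) and \emph{$k$-means} ($z=2$), the universe has a metric $d$, the solutions are the nonempty sets of at most $k$ points of $U$, and $c_S(x)=d(x,S)^z$. A subset $C\subseteq X$ with new nonnegative weights is an \emph{$\eps$-coreset} if $|c(S,C)-c(S,X)|\le\eps\,c(S,X)$ for all $S\in Q$.

A \emph{fully-dynamic} algorithm starts with $X=\emptyset$ and receives insertions and deletions. It stores its coreset explicitly and, after each update, reports the points that were added, removed or reweighted. Their number is the \emph{recourse}. The adversary is \emph{adaptive}: it chooses each update after seeing all earlier outputs. Throughout, $n$ is a known upper bound on $|X|$, and $|U|$, $1/\eps$ and the weights are polynomially bounded in $n$. ``With high probability'' (w.h.p.) means with probability $1-n^{-a}$ for any desired constant $a$. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$.

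Henzinger and Kale~\cite{HK20} turn any static coreset construction into a fully-dynamic one. They keep a merge-and-reduce tree~\cite{BS80,HM04}, and each update makes $O(\log n)$ calls to the static construction, with accuracy $\Theta(\eps/\log n)$, on unions of two coresets.

The most widely used static construction is \emph{sensitivity sampling}~\cite{LS10,FL11,BFL16}, which is also behind their bounds for clustering. The sensitivity of $x$ in $X$ is $\max_S c(S,x)/c(S,X)$, where $0/0=0$. A \emph{$\sigma$-sensitivity algorithm} takes a weighted set and returns a nonnegative number for each point. These numbers always sum to at most $\sigma$, and w.h.p.\ they are upper bounds on the sensitivities. Sampling $O(\eps^{-2}\sigma\log(n|Q|))$ points in proportion to them gives an $\eps$-coreset w.h.p. Our main result keeps this size in the dynamic setting.

\begin{theorem}
\label{thm:main}
Consider a problem with linear cost and finite $Q$ that has a $\sigma$-sensitivity algorithm. Let $\ell=\lceil\log(n|Q|)\rceil$ and $s=\sigma\ell/\eps^2$, and suppose that the sensitivity algorithm spends time at most $t\ge1$ per point on inputs of $O(s\log n)$ points. Then there is a fully-dynamic algorithm that
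\textbf{a)}~always maintains a set of $O(s)$ points,
\textbf{b)}~guarantees that after each update this set is an $\eps$-coreset w.h.p., against an adaptive adversary, and
\textbf{c)}~has worst-case recourse $O(\sigma/\eps)$ and worst-case update time
\[
 O\left(\eps^{-1}\sigma\,t\log^2 n\right).
\]
\end{theorem}

With the same static algorithm, the theorem of Henzinger and Kale gives the same size and update time $O(\eps^{-2}\sigma\ell\,t\log^3 n)$. Thus we save a factor of $\eps^{-1}\ell\log n$. The number $\ell$ plays the role of the dimension of the problem, and it no longer appears as a factor in the update time.

Their theorem accepts an arbitrary coreset construction, so our hypothesis is more specific. It does hold for every problem with finite $Q$ that they cover, because any construction of their kind yields a sensitivity algorithm (Corollary~\ref{cor:blackbox}). The update time is then linear in $1/\eps$, but the conversion loses polynomial factors in the other parameters, including the size.

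For clustering, $\sigma=\Theta(k)$ and $t=\tilde O(k)$, so Theorem~\ref{thm:main} gives $\tilde O(k^2/\eps)$. Using the metric, we do much better.

\begin{theorem}
\label{thm:kmeans}
For $k$-median and $k$-means, there is a fully-dynamic algorithm that always maintains a set of $O(\eps^{-2}k\log n)$ points, which after each update is an $\eps$-coreset w.h.p., against an adaptive adversary. Its worst-case recourse is $O(\eps^{-1}\log^2 n)$, and its worst-case update time is
\[
 O\left(k\log n+\eps^{-1}\log^3 n\right).
\]
\end{theorem}

None of these bounds depends on the aspect ratio of the metric. The size matches the static lower bound $\Omega(\eps^{-2}k\log n)$ for $n$-point metrics of Cohen-Addad et al.~\cite{CLSS22}. The update times in both theorems are optimal up to logarithmic factors and, in Theorem~\ref{thm:main}, the cost $t$ of the static algorithm.

\begin{theorem}
\label{thm:lower}
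Let $\eps\le1/400$. Consider a fully-dynamic algorithm that always maintains at most $m$ points, which after each update form an $\eps$-coreset with probability at least $1-n^{-2}$ against an adaptive adversary.
\begin{enumerate}
\item[\textbf{a)}] Suppose that it works for every problem with a $\sigma$-sensitivity algorithm and learns about costs only by calling that algorithm. If $\sigma/\log n$ exceeds a suitable constant and $n\ge\sigma m/\eps^3$, its worst-case update time is $\Omega(\sigma/(\eps\log n))$.
\item[\textbf{b)}] Suppose that it works for $k$-median or for $k$-means and learns about the metric by distance queries. If $n\ge2m/\eps^3$, its worst-case update time is $\Omega(k+1/\eps)$.
\end{enumerate}
\end{theorem}

\paragraph{Our technique}
Instead of a tree of coresets, we keep $O(\log n)$ layers of input points with their original weights. A point in layer $i$ has a certificate that it stays unimportant whatever the next $\Theta(2^i\tau)$ updates are, for a parameter $\tau$. Hence layer $i$ can be computed slowly, from an old snapshot. Every $\tau$ updates we draw a new coreset from the layers, and we move gradually from the old coreset to the new one. For Theorem~\ref{thm:main}, the certificates come from running the static algorithm on random blocks of only $O(\sigma)$ points.

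For Theorem~\ref{thm:kmeans}, a coreset has to last for a number of updates comparable to its size. In that time the adversary can delete all its points in many clusters. We therefore cut the layers into $O(k\log n)$ groups, keep $O(\eps^{-2})$ samples per group, and renew them continually. Two difficulties arise. First, the weights within a group may be very different. We handle this with a two-point sample that is unbiased and preserves the total weight exactly. Second, the adversary can provoke renewals until it likes the sample of a group, and a union bound over its choices in all groups would increase the coreset size. Our renewal rule ensures that at any time the adversary has influenced which samples are in use in at most $2k$ groups. The union bound then costs no more than the one over $Q$.

\paragraph{Space}
Both algorithms use $O(n)$ words, besides the working space of the sensitivity algorithm. Against an adaptive adversary, $\Omega(n)$ bits are necessary~\cite{HK20}.

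\paragraph{Comparison to prior work}
For $k$-median and $k$-means, Henzinger and Kale~\cite{HK20} obtain size $O(\eps^{-2}k\log n\log^2k)$ and worst-case update time $O(\eps^{-2}k^2\log^5n\log^3k)$, up to factors $\log\log n$ and $\log(1/\eps)$. To our knowledge, this has remained the best worst-case bound for $\eps$-coresets in general metrics. Their bounds are in terms of the current number of points, whereas ours use the upper bound $n$ inside the logarithms.

Dupr\'e la Tour, Henzinger and Saulpic~\cite{DHS24} reduce the dependence on $k$ to $\tilde O(k)$ with amortization. Theorem~\ref{thm:kmeans} achieves this in the worst case and against an adaptive adversary, with optimal size and nearly optimal dependence on $\eps$. They also have a faster amortized algorithm for Euclidean space, which we do not improve.

Bhattacharya et al.~\cite{BCLP23} made the successive sampling of Mettu and Plaxton~\cite{MP04} dynamic. Grilnberger and Skarlatos~\cite{GS26} gave a worst-case version for $k$-center, and Fan~\cite{Fan26} obtained worst-case update time $\tilde O(k)$ for $k$-median and $k$-means against an adaptive adversary. These algorithms maintain constant-factor approximations and not $\eps$-coresets. Our layers follow their approach, with background rebuilding in the style of~\cite{OvL81}. The charging argument behind~\eqref{eq:Delta} below also appears, in similar forms, in~\cite{MP04,Fan26}.

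\subsection{Further Related Work}
Dynamic constant-factor approximations with small amortized recourse are given in~\cite{BCGLP24,BCF25}. Sampling within groups of points around approximate centers goes back to Chen~\cite{Chen09} and was refined in~\cite{CSS21}. The static size $O(\eps^{-2}k\log n)$ is known, even with capacities~\cite{PSSW26}.

In et al.~\cite{ILWW25} use sensitivities in random subsets to find the points that matter once outliers are removed. Lemma~\ref{lem:sensfilter} is a variant of that idea. Prabhu, Schwiegelshohn and Shyam~\cite{PSS26} show, in a static setting, that a sensitivity sample tolerates the loss of some of its entries, and we use the same property. Martingale analyses of sampling under adaptive inputs appear in~\cite{BY20}, and Bernstein et al.~\cite{BBG22} use resampling against an adaptive adversary for graph sparsifiers. The term $\Omega(k)$ in Theorem~\ref{thm:lower} is essentially known~\cite{MP04,BCLP23}. The new parts of that theorem are those involving $\eps$.

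\section{Preliminaries}
\label{sec:prelim}
\paragraph{The computational model}
We use a RAM with words of $O(\log n)$ bits. Drawing a random integer from a given range, querying the distance of two points of $U$, and arithmetic on distances take constant time. The points of $U$ are ordered by their names. We assume that $\eps\le1$ and that $\sigma$ is an integer.

Weights are positive integers bounded by $n^{O(1)}$. Rational weights with numerators and denominators at most $n^a$, as in~\cite{HK20}, reduce to this case: multiplying by $\lceil 4n^a/\eps\rceil$ and rounding up changes every cost by a factor of at most $1+\eps/4$, apart from the scaling.

Time $T$ is the moment after the $T$th update, and $X_T$ is the input at that time, with $X_T=\emptyset$ for $T\le0$. A weight change is a deletion followed by an insertion. A reinserted point counts as a new point, so deleted points never return. Our upper bounds hold even if the adversary sees all random bits used so far.

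We use three standard tail bounds.
\begin{lemma}
\label{lem:tail}
Let $Z=Z_1+\dots+Z_N$.
\begin{enumerate}
\item[(i)] If the $Z_j\in[0,b]$ are independent and $\E Z\le M$, then $\Pr[|Z-\E Z|>y]\le2e^{-y^2/(3bM)}$ for $0<y\le M$.
\item[(ii)] Suppose that, given the past, $Z_j$ has mean $0$ and lies in an interval of length $2b_j$ determined by the past. Then $\Pr[|Z|\ge y\text{ and }\sum_jb_j^2\le V]\le2e^{-y^2/(2V)}$ for $y,V>0$.
\item[(iii)] If $Z_j\in[0,1]$ and the means of the $Z_j$ given the past always sum to at most $2$, then $\Pr[Z>\mu]\le e^{4-\mu}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Bernstein's inequality. For (ii), Hoeffding's lemma gives $\E\exp(aZ-a^2\sum_jb_j^2/2)\le1$; take $a=\pm y/V$ and apply Markov's inequality. For (iii), use $e^{Z_j}\le1+2Z_j$ to get $\E e^Z\le e^4$.
\end{proof}

A \emph{random split} of an $N$-point set into $p$ blocks is a uniformly random partition into $p$ blocks whose sizes differ by at most one. Two given points share a block with probability at most $(\lceil N/p\rceil-1)/(N-1)\le1/p$.

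\section{A Dynamic Coreset}
\label{sec:dynamic}
Both algorithms are built on a static routine that we call a filter. A \emph{$(\rho,\theta)$-filter}, for an integer $\rho\ge1$, takes an integer $f$ and a weighted set $Y$ with $\rho f<|Y|\le3\rho f$. In time $O(\theta f)$ it declares all but at most $\rho f$ points of $Y$ \emph{settled}. Our filters certify a property of the settled points that survives any $f$ deletions.

Fix an even integer $\tau$. \emph{Epoch} $e$ consists of updates $e\tau+1,\dots,(e+1)\tau$. For each $e$ we construct a coreset $C_e$. It is prepared during epoch $e-1$, replaces $C_{e-1}$ during epoch $e$, and is replaced during epoch $e+1$. The following lemma supplies the layers from which $C_e$ is drawn. It is proved in Section~\ref{sec:schedule}.

\begin{lemma}
\label{lem:layers}
Given a $(\rho,\theta)$-filter, let $f_i=2^{i+2}\tau$, and let $L=O(\log n)$ be the least nonnegative integer with $\rho f_L\ge n$. With worst-case update time $O((\theta+\rho\log n)\log n)$, one can provide for every epoch $e$ fixed disjoint sets $F_0,\dots,F_{L-1}$, available at all times $T\in[(e-1)\tau,(e+2)\tau]$, with the following properties.
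\begin{enumerate}
\item[(a)] Each nonempty $F_i$ is the settled set of a run of the filter, with fresh random bits, on $f_i$ and a set $Y_i\subseteq X_{T_i}$, where $(e+2)\tau-f_i\le T_i\le(e-1)\tau$. In particular, $|F_i|\le3\rho f_i$.
\item[(b)] The set $X_T\setminus\bigcup_iF_i$ of \emph{unsettled} points has size $O(\rho\tau)$.
\end{enumerate}
Each $F_i$ is stored in an array. The sets $F_i\cap X_T$ and the set of unsettled points are kept in balanced trees.
\end{lemma}

\subsection{The General Reduction}
\begin{lemma}
\label{lem:sensfilter}
Under the hypothesis of Theorem~\ref{thm:main}, for every integer $K\ge1$ there is a filter with $\rho=32K\sigma$ and $\theta=O(K\sigma t\log n)$ such that, w.h.p., every settled point $x$ satisfies
\[
 c(S,x)\le\frac{c(S,Y\setminus D)}{Kf}\qquad\text{for all $S\in Q$ and all $D$ with $|D|\le f$.}
\]
\end{lemma}
\begin{proof}
In one round, take a random split of $Y$ into $p=8Kf$ blocks, each of size at most $12\sigma$. Run the sensitivity algorithm on each block, and \emph{flag} the points whose bound exceeds $1/2$. Perform $\Theta(\log n)$ independent rounds, and settle the points that are flagged in fewer than half of them. A round flags at most $2\sigma p$ points, so at most $4\sigma p=\rho f$ points are not settled. The time is $O(|Y|t\log n)$.

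For each point $x$ that violates the inequality, fix one violating pair $(S,D)$; then $c(S,x)>0$. Let $B$ be the set of the other points in the block of $x$ in some round. It meets $D$ with probability at most $f/p\le1/8$. Also,
\[
 \E\,c(S,B\setminus D)\le c(S,Y\setminus D)/p<c(S,x)/8 .
\]
So $c(S,B)<c(S,x)$ with probability at least $3/4$. In this case the sensitivity of $x$ in its block exceeds $1/2$. By a Chernoff bound and a union bound over $x$, w.h.p.\ this happens in at least half of the rounds for every violating $x$. W.h.p.\ all calls to the sensitivity algorithm are correct, and then no violating point is settled.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $s>n$, we output the whole input. Otherwise let $\kappa$ be a large constant and set
\[
 K=\lceil\kappa/\eps\rceil,\qquad\tau=2K\ell,\qquad\Lambda=Kf_0=4K\tau=8K^2\ell .
\]
Apply Lemma~\ref{lem:layers} to the filter of Lemma~\ref{lem:sensfilter}. Note that $\rho\tau$ and $\Lambda\sigma$ are both $O(s)$.

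Fix an epoch $e$, and assume that its at most $L$ filter runs succeed. Let $X$ be the input at time $(e-1)\tau$, let $F=X\cap\bigcup_iF_i$, and define
\[
 \gamma_S=\min_{|D|\le3\tau}c(S,X\setminus D).
\]
These objects are fixed at time $(e-1)\tau$. Whatever the adversary does, $\gamma_S\le c(S,X_T)$ for all $T\in[(e-1)\tau,(e+2)\tau]$. By Lemma~\ref{lem:layers}(a), each set $X\setminus D$ in the minimum misses at most $f_i$ points of $Y_i$. So Lemma~\ref{lem:sensfilter} gives
\begin{equation}
\label{eq:light}
 c(S,x)\le2^{-i}\gamma_S/\Lambda\quad\text{for }x\in F_i,\qquad\text{and hence}\qquad c(S,F)\le\gamma_S+3\tau\gamma_S/\Lambda\le2\gamma_S .
\end{equation}

\paragraph{Sampling}
We sample from $F$ in two stages, and spread the work over epoch $e-1$.

First, cut the array of each $F_i$ into runs of $2^i$ positions, padding the last run. Choose a uniformly random position in each run. If it holds a point of $F$, put that point into a set $A$, with its weight multiplied by $2^i$. There are $O(\rho\tau L)=O(s\log n)$ runs.

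Second, compute sensitivity bounds $\hat\sigma$ for $A$. Let $p_x$ be $\min\{1,\Lambda\hat\sigma(x)+1/n\}$, rounded up to a power of two. Put each $x\in A$ into a set $B$ independently with probability $p_x$, with its weight divided by $p_x$. If $|B|>8\Lambda\sigma$, replace $B$ by the empty set. Since $\E|B|\le4\Lambda\sigma$, w.h.p.\ this does not happen.

Let $S\in Q$, and let $I$ be an interval in the order of $U$. If $\gamma_S=0$, all points of $F$ have cost zero, so assume $\gamma_S>0$. By~\eqref{eq:light}, the runs contribute independent terms in $[0,\gamma_S/\Lambda]$ to $c(S,A\cap I)$, whose mean is $c(S,F\cap I)\le2\gamma_S$. By Lemma~\ref{lem:tail}(i),
\[
 |c(S,A\cap I)-c(S,F\cap I)|\le\eps\gamma_S/8
\]
except with probability $2e^{-\Omega(\eps^2\Lambda)}=2e^{-\Omega(\kappa^2\ell)}$. There are $e^{O(\ell)}$ pairs $(S,I)$, so w.h.p.\ this holds for all of them. In particular, $c(S,A)\le3\gamma_S$.

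Consequently, every point of $B$ has weighted cost at most $3\gamma_S/\Lambda$. This follows from~\eqref{eq:light} if $p_x=1$, and from the definition of sensitivity otherwise. A second application of Lemma~\ref{lem:tail}(i), conditional on $A$ and $\hat\sigma$, shows that w.h.p.
\begin{equation}
\label{eq:interval}
 |c(S,B\cap I)-c(S,F\cap I)|\le\eps\gamma_S/4\qquad\text{for all $S$ and $I$.}
\end{equation}
This event does not involve any update after time $(e-1)\tau$.

At time $T\in[e\tau,(e+2)\tau]$, let $C_e$ consist of the surviving points of $B$, with their weights in $B$, and the unsettled points, with their input weights. It has $O(s)$ points. At most $3\tau$ points of $F$ have been deleted. Removing one of them from $F$ and $B$ changes the difference in~\eqref{eq:interval} by at most $3\gamma_S/\Lambda$. Therefore, for all $S$ and $I$,
\begin{equation}
\label{eq:Ce}
 |c(S,C_e\cap I)-c(S,X_T\cap I)|\le\Big(\frac\eps4+\frac9{4K}\Big)\gamma_S\le\frac\eps2\,c(S,X_T).
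\end{equation}

\paragraph{Changing coresets}
During epoch $e$, a pointer moves through the points of $C_{e-1}\cup C_e$ in the order of $U$. The output agrees with $C_e$ up to the pointer and with $C_{e-1}$ after it. By~\eqref{eq:Ce}, applied to a prefix for $e$ and to the complementary suffix for $e-1$, the output is an $\eps$-coreset. An update adds at most one point to $C_{e-1}\cup C_e$. So the pointer finishes within the epoch if it advances by $O(1+s/\tau)=O(\sigma/\eps)$ points per update. This bounds the recourse.

Per update, the layers take time $O(\eps^{-1}\sigma t\log^2n)$, the sampling takes $O(st\log n/\tau)=O(\eps^{-1}\sigma t\log n)$, and the pointer takes $O(\eps^{-1}\sigma\log n)$.
\end{proof}

Theorem~\ref{thm:main} can also be used with the kind of static algorithm assumed in~\cite{HK20}, which then runs only with constant accuracy. The proof is in Appendix~\ref{app:blackbox}.

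\begin{corollary}
\label{cor:blackbox}
Suppose that a static algorithm always returns at most $s_0$ points, increases the total weight by a factor of at most $1+\delta$, and returns a $\frac12$-coreset w.h.p. Let $t_0\ge s_0$ bound its time on at most $8s_0$ unit-weight points. Then Theorem~\ref{thm:main} applies with $\sigma=O((1+\delta)s_0^2\log^2n)$ and $t=O((t_0/s_0)\log n)$. The update time is $\tilde O((1+\delta)s_0t_0/\eps)$.
\end{corollary}

\subsection{\texorpdfstring{$k$-Median and $k$-Means}{k-Median and k-Means}}
We now prove Theorem~\ref{thm:kmeans}. We often use $d(x,S)^z\le2d(x,y)^z+2d(y,S)^z$. The first step is a filter with constant $\rho$ that works for arbitrary weights.

\begin{lemma}
\label{lem:clusterfilter}
For $f\ge4k$, there is a filter with $\rho=4$ and $\theta=O(k+\log n)$ that also returns a number $\phi\ge0$ and a partition of the settled points into $O(k)$ clusters, each with a center in $U$, such that
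\begin{enumerate}
\item[(a)] $w(x)d(x,a)^z\le\phi$ for every point $x$ of a cluster with center $a$, and
\item[(b)] w.h.p., for every $S\in Q$, at least $2f$ points $x\in Y$ have $c(S,x)\ge\phi/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
In one trial, put each point of $Y$ into a set $A$ independently with probability $4k/f$. Discard the trial unless $1\le|A|\le96k$. Otherwise let $\phi(A)$ be the $(4f+1)$st largest of the values $w(x)d(x,A)^z$, $x\in Y$. Perform $\Theta(\lceil(\log n)/k\rceil)$ trials, each in time $O(kf)$, and keep the set $A$ with the smallest $\phi=\phi(A)$. If all trials are discarded, let $A$ be any one point. Settle all points but the $4f$ with the largest values, and assign each to its nearest point of $A$. Then (a) holds.

Let $\psi$ be the minimum, over $S\in Q$, of the $2f$th largest cost $c(S,x)$ in $Y$, and let $S^*$ attain it. For (b), it suffices to show that a trial is kept and has $\phi(A)\le4\psi$ with probability at least $1-e^{-k}$.

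Partition $Y$ by nearest center in $S^*$. Scan each part in order of increasing distance from its center, and stop at the first point of $A$. Call the points scanned before stopping \emph{missed}. A point $x$ that is not missed has $d(x,A)\le2d(x,S^*)$. If more than $2f$ points are missed, then fewer than $k$ of the first $2f$ coin tosses in the scan are successes, while $8k$ are expected. By Lemma~\ref{lem:tail}(i), this has probability at most $2e^{-2k}$. Since $\E|A|\le48k$, we have $|A|>96k$ with probability at most $2e^{-16k}$. These probabilities sum to at most $e^{-k}$.

If neither event occurs, the trial is kept. Moreover, $w(x)d(x,A)^z>4\psi$ is possible only if $x$ is missed or $c(S^*,x)>\psi$. There are fewer than $4f$ such points, so $\phi(A)\le4\psi$.
\end{proof}

For a subset $P$ of a cluster with center $a$ and threshold $\phi$, define
\[
 \Psi_S(P)=|P|\phi+w(P)\,d(a,S)^z .
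\]
We sample from such sets as follows.

\begin{lemma}
\label{lem:draw}
There is a random weight function $\omega\ge0$, supported on at most two points of $P$, such that $\E\,\omega(x)=w(x)$ and $\omega(x)\le\min\{w(P),|P|w(x)\}$ for all $x\in P$, and such that always
\[
 |c(S,\omega)-w(P)d(a,S)^z|\le5\sqrt{|P|\phi\,\Psi_S(P)}\qquad\text{for all }S\in Q .
\]
\end{lemma}
\begin{proof}
If $P=\emptyset$, take $\omega=0$. Otherwise let $P^-$ be the set of points of weight less than $w(P)/|P|$, and let $P^+=P\setminus P^-\ne\emptyset$. If $P^-\ne\emptyset$, choose $x\in P^-$ uniformly and give it weight $|P^-|w(x)\le w(P)$. Independently, choose $y\in P^+$ with probability $w(y)/w(P^+)$, and give it the rest of the total weight $w(P)$. This rest has mean $w(P^+)$, so $\omega$ is unbiased. The pointwise bound holds since $w(P)\le|P|w(y)$.

It follows that $M:=\sum_v\omega(v)d(v,a)^z\le2|P|\phi$. The total weight is exactly $w(P)$, so for $z=1$ the deviation is at most $M$ by the triangle inequality. For $z=2$ we have $|d(v,S)^2-d(a,S)^2|\le d(v,a)^2+2d(v,a)d(a,S)$. By Cauchy--Schwarz, the deviation is at most
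\[
 M+2\sqrt{Mw(P)}\,d(a,S)\le(2+2\sqrt2)\sqrt{|P|\phi\,\Psi_S(P)} .\qedhere
\]
\end{proof}
We call $\omega$ a \emph{draw} from $P$.

\paragraph{Parameters and groups}
Let $\kappa$ be a large constant and set
\[
 \ell=k\lceil\log n\rceil,\qquad K=\lceil8/\eps\rceil,\qquad\tau=2K^2\ell,\qquad J=\lceil1/(\eps\log n)\rceil .
\]
Let $q=\Theta(\eps^{-2})$ be the least multiple of $J$ that is at least $\kappa/\eps^2$. We assume $\ell q\le n$, since otherwise we can output the whole input. Apply Lemma~\ref{lem:layers} to the filter of Lemma~\ref{lem:clusterfilter}, with each array sorted by cluster and, within a cluster, by weight.

Fix an epoch $e$. Let $\phi_i$ be the threshold of $F_i$, with $\phi_i=0$ if $F_i=\emptyset$, and let $\Delta=\sum_if_i\phi_i$. Suppose that the filter runs succeed, and let $T\in[(e-1)\tau,(e+2)\tau]$. If $\phi_i>0$, then for every $S$ at least $f_i$ points of $X_T$ have cost at least $\phi_i/4$. Order $X_T$ by decreasing cost and charge layer $i$ to the ranks in $(f_i/2,f_i]$. These ranges are disjoint, so
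\begin{equation}
\label{eq:Delta}
 \Delta\le8\,c(S,X_T)\qquad\text{for all }S\in Q .
\end{equation}

At time $(e-1)\tau$, cut each cluster of $F_i$ into \emph{groups} of $\lfloor\Delta/(\ell\phi_i)\rfloor$ consecutive array positions, the last one possibly shorter. This length is positive, because $\Delta\ge f_i\phi_i$ and $f_i\ge\ell$. If $\phi_i=0$, each cluster is one group. Since $|F_i|\le12f_i$, the number of groups is $g\le O(kL)+24\ell=O(\ell)$.

We identify a group $G$ with its set of surviving points, and write $\phi_G$ for its threshold and $a_G$ for its center. By Lemma~\ref{lem:clusterfilter}(a), $w(G)d(a_G,S)^z\le2|G|\phi_G+2c(S,G)$. Thus
\begin{equation}
\label{eq:groups}
 |G|\phi_G\le\Delta/\ell,\qquad\sum_G\Psi_S(G)\le36\Delta+2c(S,X_T)\le290\,c(S,X_T).
\end{equation}

\paragraph{Maintaining the samples}
The \emph{head} of a group consists of its $q$ heaviest surviving points, with ties broken by array position, or of all its points if there are fewer. The other points form its \emph{tail}. A deletion in the group removes at most one point from the tail, and the tail never gains a point.

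A \emph{batch} consists of $q/J$ independent draws from the current tail. Its \emph{age} is the number of deletions in the group since it was drawn. Each group has a \emph{window} of batches, which is empty at time $(e-1)\tau$. A \emph{push} adds a new batch to the window, and drops the oldest batch if there are now more than $J$. After each update we do the following.
\begin{enumerate}
\item If the update was a deletion in a group whose oldest batch now has age at least $J$, perform one \emph{forced} push on that group.
\item Perform $\lceil g/k\rceil$ \emph{scheduled} pushes, continuing through the groups in a fixed cyclic order.
\end{enumerate}
In $C_e$, the unsettled points and the points in heads have their input weights. A point $x$ in a tail has weight $\frac1q\sum_j\omega_j(x)$, where the sum is over the draws in the window of its group. Thus $|C_e|=O(\tau+gq)=O(\eps^{-2}k\log n)$.

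Label a push by its update and its position within that update, reserving position $0$ for a forced push. A \emph{pattern} assigns a label to each group. At time $T$, it \emph{selects} all pushes on each group from that group's label up to time $T$. For a fixed pattern, whether a draw will be selected is known before the draw is made.

\begin{lemma}
\label{lem:windows}
Let $T\in[e\tau,(e+2)\tau]$. At time $T$, every window has $J$ batches, each of age at most $2(J-1)$. Moreover, there is a family of $n^{O(k)}$ patterns, fixed at time $(e-1)\tau$, one of which selects exactly the batches in the windows.
\end{lemma}
\begin{proof}
Each group gets a scheduled push in any $k$ consecutive updates. Since $\tau\ge2kJ$, the windows are full. Also, after any update, every batch in a window was drawn during the last $kJ$ updates.

We claim that after every update, the $i$th newest batch has age at most $J-2+i$. If a deletion in the group forces no push, all ages are at most $J-1$. If it forces a push, then the age and the index of each old batch both grow by one. Scheduled pushes only increase the indices, and new batches have age $0$. This proves the claim and the bound on the ages.

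A forced push at update $T'$ requires $J$ deletions in the group during $(T'-kJ,T']$. So a group with a forced push during $(T-kJ,T]$ has had at least $J$ deletions during $(T-2kJ,T]$. There are at most $2k$ such groups. The window of any other group consists of its last $J$ scheduled pushes, whose labels are known in advance. It remains to choose at most $2k$ groups and a label for each, which can be done in $n^{O(k)}$ ways.
\end{proof}

\begin{lemma}
\label{lem:quality}
For each $T\in[e\tau,(e+2)\tau]$, w.h.p.\ $C_e$ is an $(\eps/2)$-coreset of $X_T$.
\end{lemma}
\begin{proof}
Condition on the history up to time $(e-1)\tau$, and assume that the filter runs succeeded. Consider a group $G$ at time $T$, with tail $P$. Let $\omega_1,\dots,\omega_q$ be the draws in its window, and let $P_j\supseteq P$ be the tail from which $\omega_j$ was drawn. The contribution of $G$ to $c(S,C_e)-c(S,X_T)$ is
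\begin{equation}
\label{eq:split}
 \frac1q\sum_j\big(c(S,\omega_j)-c(S,P_j)\big)\;-\;\frac1q\sum_j\sum_{x\in P_j\setminus P}\big(\omega_j(x)-w(x)\big)d(x,S)^z .
\end{equation}
We show that each of the two terms, summed over the groups, is at most $\frac\eps4c(S,X_T)$ in absolute value. All constants hidden in this proof are independent of $\kappa$.

If $P_j\ne\emptyset$, then the head had $q$ points when $\omega_j$ was drawn. Since then, at most $2(J-1)\le q/2$ points of the group were deleted. They weigh no more than that head, and at least $q/2$ points of that head survive. Hence
\begin{equation}
\label{eq:head}
 |P_j|\le|G|,\qquad w(P_j)\le w(G),\qquad\beta_x:=\min\{w(G),|G|w(x)\}\ge qw(x)/2\quad\text{for }x\in P_j .
\end{equation}

\emph{The first term.}
Fix a solution $S$, a pattern from Lemma~\ref{lem:windows}, and a number $\Gamma>0$. List the selected draws of all groups in the order in which they are made, and let $Z_j=(c(S,\omega_j)-c(S,P_j))/q$. By Lemma~\ref{lem:draw}, these variables satisfy the hypothesis of Lemma~\ref{lem:tail}(ii) with $b_j^2=25|P_j|\phi_G\Psi_S(P_j)/q^2$, where $G$ is the group of the draw.

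If the pattern turns out to select the actual windows and $c(S,X_T)\le2\Gamma$, then \eqref{eq:Delta}, \eqref{eq:groups} and~\eqref{eq:head} give
\[
 \sum_jb_j^2\le\frac{25\Delta}{\ell q}\sum_G\Psi_S(G)=O\Big(\frac{\Gamma^2}{\ell q}\Big).
\]
The probability that this bound holds and $|\sum_jZ_j|\ge\eps\Gamma/4$ is at most $2e^{-\Omega(\eps^2\ell q)}=2e^{-\Omega(\kappa\ell)}$.

If $c(S,X_T)=0$, then $c(S,C_e)=0$ as well. Otherwise, $c(S,X_T)$ lies between $d(x,S)^z$ and $n^{O(1)}d(x,S)^z$, where $x$ is the point of $X_T$ farthest from $S$. So $\Gamma\le c(S,X_T)\le2\Gamma$ for one of the $n^{O(1)}$ numbers $\Gamma=2^id(x,S)^z$ with $x\in U$ and $0\le i=O(\log n)$. In total there are $n^{O(k)}=e^{O(\ell)}$ choices of $S$, the pattern and $\Gamma$. For large $\kappa$, a union bound proves the claim for the first term.

\emph{The second term.}
Fix a settled point $x$, a label, and an integer $\beta$ with $qw(x)/2\le\beta\le n^{O(1)}$. Consider the first $q$ draws in the group of $x$ from that label on, or as many as there are. Let $Z_j=\omega_j(x)/\beta$ if $\min\{w(P_j),|P_j|w(x)\}\le\beta$, and let $Z_j=0$ otherwise. By Lemma~\ref{lem:draw}, $Z_j\in[0,1]$, and the conditional means sum to at most $qw(x)/\beta\le2$. By Lemma~\ref{lem:tail}(iii), there is $\mu=O(\log n)$ such that w.h.p.\ $\sum_jZ_j\le\mu$ for all $n^{O(1)}$ choices.

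Choose the label at which the actual window starts, and $\beta=\beta_x$. By~\eqref{eq:head}, every $x\in\bigcup_jP_j$ then satisfies
\[
 \sum_j\big(\omega_j(x)+w(x)\big)\le(\mu+2)\beta_x .
\]
Furthermore,
\[
 \beta_x\,d(x,S)^z\le2|G|w(x)d(x,a_G)^z+2w(G)d(a_G,S)^z\le2\Psi_S(G).
\]
The set $\bigcup_jP_j\setminus P$ has at most $2(J-1)\le2/(\eps\log n)$ points. So the second term of~\eqref{eq:split} has absolute value at most
\[
 \frac{4(\mu+2)}{q\,\eps\log n}\,\Psi_S(G)=O(\eps/\kappa)\,\Psi_S(G).
\]
Summing over the groups with~\eqref{eq:groups} proves the claim for large $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kmeans}]
We first bound the cost of maintaining $C_e$. In the tree over the array of $F_i$, each node stores the number and the total weight of the surviving points below it. A group, its head, its tail and the sets $P^\pm$ of Lemma~\ref{lem:draw} all correspond to intervals of the array. So they can be located, and a draw can be made, in time $O(\log n)$.

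Creating the groups takes time $O(g+L)=O(k\log n)$, and we do it within one update. The points of $C_e$ are kept in a search tree. The $O(\tau+gq)=O(\tau)$ unsettled and head points are entered into it gradually during epoch $e-1$. A point that is inserted or joins a head is entered at once. Each update causes $O(1+g/k)=O(\log n)$ pushes of $q/J=O(\eps^{-1}\log n)$ draws each. It therefore changes at most $r=O(\eps^{-1}\log^2n)$ weights of $C_e$, in time $O(r\log n)$. Only three sets $C_e$ are maintained at a time.

Next we describe the output. Divide epoch $e$ into $K$ passes of $\tau/K$ updates. In pass $j$, a pointer moves through $C_{e-1}\cup C_e$ in the order of $U$. The output weight of a point is $1-\alpha$ times its weight in $C_{e-1}$ plus $\alpha$ times its weight in $C_e$. Here $\alpha=j/K$ up to the pointer, and $\alpha=(j-1)/K$ after it. A pass starts with $O(\tau)$ points ahead of the pointer, and each update adds at most $2r$. So it suffices to advance by $2r+O(K)=O(r)$ points per update.

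By Lemma~\ref{lem:quality}, w.h.p.\ both $C_{e-1}$ and $C_e$ are $(\eps/2)$-coresets. Then so is their convex combination with $\alpha=j/K$ at all points. The cost of the output differs from the cost of this combination by at most
\[
 \frac{c(S,C_{e-1})+c(S,C_e)}K\le\frac3K\,c(S,X_T)\le\frac\eps2\,c(S,X_T).
\]
Thus the output is an $\eps$-coreset, and the recourse is $O(r)$. The layers take time $O((k+\log n)\log n)$ per update, and everything else takes $O(k\log n+r\log n)$. The bounds on size, recourse and time hold for all outcomes of the random choices.
\end{proof}

\subsection{The Rebuilding Schedule}
\label{sec:schedule}
\begin{proof}[Proof of Lemma~\ref{lem:layers}]
There is a \emph{job} $(i,j)$ for every level $0\le i\le L$ and every integer $j$. Write $h=2^i\tau=f_i/4$. The job has \emph{snapshot time} $(j-2)h$, is carried out during the next $h$ updates, and its result is kept until time $(j+2)h$. Jobs with snapshot time at most $0$ are empty. For $i<L$, the \emph{parent} of $(i,j)$ is $(i+1,\lfloor j/2\rfloor)$. The parent finishes at time $2h(\lfloor j/2\rfloor-1)\le(j-2)h$, so it is ready when the child starts. Its snapshot time is at most $3h$ before that of the child.

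Each job computes a set $Y$ and splits it into a settled set $F$ and a remainder $R$ with $|R|\le\rho f_i$. At level $L$, we let $F=\emptyset$ and let $Y=R$ be the input at the snapshot time. It is obtained from the previous job of that level and a log of recent updates.

At a level $i<L$, we obtain $Y$ from the remainder of the parent by applying the updates between the two snapshot times, ignoring deletions of points that are not present. Then $|Y|\le2\rho f_i+3h\le3\rho f_i$. If $|Y|\le\rho f_i$, we let $F=\emptyset$, and otherwise we run the filter. By induction from the top level, $R$ is the input at the snapshot time minus the settled sets of the job and its ancestors, and these settled sets are disjoint.

Computing $Y$, running the filter, sorting and building the trees take time $O((\theta+\rho\log n)f_i)$. We spread this work over the first $h/2$ updates of the job. During the other $h/2$ updates, we bring the trees up to date by processing two logged updates at a time. Afterwards, each update is applied at once, in time $O(\log n)$. A job of level $0$ also applies all updates to a copy of $R$. Each level has $O(1)$ jobs running or stored at any time, which gives the update time. The space is $O(\sum_{i\le L}\rho f_i)=O(n+\rho\tau)$.

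For epoch $e$, let $F_i$ be the settled set of job $(i,j)$ with $j=\lfloor e/2^i\rfloor$. These jobs form a chain of ancestors. Job $(i,j)$ is ready at time $(j-1)h\le(e-1)\tau$. Its snapshot time $T_i$ satisfies $(e+2)\tau\le(j+2)h=T_i+f_i$. This proves (a). The unsettled points are those in the updated copy of $R$ at level $0$, which has at most $(\rho+1)f_0$ points. This proves (b).
\end{proof}

\section{Lower Bounds}
\label{sec:lower}
We prove Theorem~\ref{thm:lower}. Every change of the output, every distance query and every call to the static algorithm takes at least one unit of time.

\subsection{Hidden Marks}
Insert $n$ unit-weight points, and \emph{mark} each one independently with probability $p\le1/2$. The adversary knows the marks. An algorithm is \emph{blind} if its behavior depends on the marks only through the deletions it receives. Let $\beta$ be the marked fraction of the current input, and let $\beta'$ be the marked fraction of the weight of the output. Call a run \emph{faithful} if, from the last insertion on and as long as the input is nonempty, the output has positive weight and
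\[
 \beta'\ge(1-2\eps)\beta-4\eps p .
\]

The adversary below deletes marked points of the output at random moments. A point that has stayed in the output for long is then less likely to be marked, so the algorithm has to keep bringing in new points.

\begin{lemma}
\label{lem:blind}
Let $\eps\le1/400$ and $pn\ge m/\eps^3$. There is an adaptive adversary with the following property. Suppose that a blind algorithm outputs at most $m$ points, adds at most $r$ points per deletion, and has a faithful run with probability at least $1-2\eps$. Then $r+1\ge1/(1536\,\eps p)$.

Moreover, whenever a blind algorithm acts, conditional on its history the marks are independent, and each point is marked with probability at least $p/2$.
\end{lemma}
\begin{proof}
The adversary simulates a continuous clock $h\in[0,H]$, where $H=m/p$. Let $u_h$ be the weight vector of the output at clock value $h$, scaled to have sum $1$, or $u_h=0$ if the output has weight zero. The \emph{exposure} of a point $x$ is $A_h(x)=\int_0^hu_{h'}(x)\,dh'$. Each marked point independently gets a threshold that is infinite with probability $1/2$ and exponential with mean $1$ otherwise. Unmarked points get infinite thresholds. The adversary deletes a point when its exposure reaches its threshold.

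Fix the random bits of the algorithm and the deletions so far, with their clock values. This determines all exposures. The history says exactly that each deleted point has its threshold equal to its exposure, and that each survivor has a larger threshold. These are separate conditions on the individual points, so the marks remain independent. Deleted points are marked. For a survivor with exposure $A$, let $y=(1-e^{-A})/2$. It is marked with probability $\pi(A)=p(1-y)/(1-py)$, and
\begin{equation}
\label{eq:posterior}
 \pi(A)\ge\frac p2,\qquad p-\pi(A)=\frac{py(1-p)}{1-py}\ge\frac p4\,(1-e^{-A}).
\end{equation}
This proves the last assertion.

Let $\beta'_h$ be the marked mass of $u_h$. Deletions occur at rate at most $\beta'_h$, and $\E\beta'_h\le p$ by~\eqref{eq:posterior}. So the number $N$ of deletions satisfies $\E N\le pH=m$. At most $m+rN$ points ever have positive exposure, and this number has mean at most $(r+1)pH$.

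By Markov's inequality, $N>\eps pn$ with probability at most $\eps$. By Chebyshev's inequality, fewer than $(1-\eps)pn$ points are marked with probability at most $\eps$. Hence, with probability at least $1-4\eps$, the run is faithful and $\beta\ge(1-2\eps)p$ throughout. In that case $\|u_h\|_1=1$ and $\beta'_h\ge(1-8\eps)p$ for all $h$. It follows that $\E\sum_xA_H(x)\ge H/2$ and that
\[
 W:=\E\int_0^H\big(p\|u_h\|_1-\beta'_h\big)\,dh\le12\eps pH .
\]

For a lower bound on $W$, let $\Phi(A)=\int_0^A(1-e^{-a})\,da$. By~\eqref{eq:posterior},
\[
 W\ge\frac p4\,\E\sum_x\int_0^Hu_h(x)\big(1-e^{-A_h(x)}\big)\,dh=\frac p4\,\E\sum_x\Phi(A_H(x)).
\]
For $0<\gamma\le1/2$ we have $\Phi(A)\ge\gamma A-2\gamma^2$, because $1-e^{-a}\ge\gamma$ for $a\ge2\gamma$. Applying this to the points of positive exposure gives
\[
 12\eps pH\ge\frac p4\Big(\frac{\gamma H}2-2\gamma^2(r+1)pH\Big).
\]
With $\gamma=192\eps$, this is $r+1\ge1/(1536\,\eps p)$.
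\end{proof}

\subsection{Lower Bounds on the Update Time}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r\ge1$ be the worst-case update time. For the two bounds that involve $\eps$, we may assume $r\le n$. The adversary of Lemma~\ref{lem:blind} makes at most $2n$ updates. So the algorithm takes at most $2n^2$ steps, and all its outputs are coresets with probability at least $1-2/n\ge1-\eps$. In both cases we compare the real run with a blind run, in which the algorithm receives \emph{default} answers that do not depend on the marks.

\paragraph{Part a)}
The universe consists of the $n$ points, and there are two solutions. Under $S_0$, every point costs $1$. Under $S_1$, marked points cost $1$ and the others cost $0$. An $\eps$-coreset has $\beta'\ge\frac{1-\eps}{1+\eps}\beta\ge(1-2\eps)\beta$, so a correct run is faithful.

Let $j_0=(\kappa\log n)/p$ for a large constant $\kappa$. On a weighted set, the default answer gives the $j$th heaviest point the bound $1$ if $j\le j_0$, and $4/(pj)$ otherwise. These bounds sum to $O((\log n)/p)$, so we can choose $p=\Theta((\log n)/\sigma)$ with $1/\sigma\le p\le1/2$ to make the sum at most $\sigma$. The real sensitivity algorithm returns the default answer if it is valid. Otherwise it returns the exact sensitivities, which sum to at most $2$. It takes time $O(\log n)$ per point.

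The default answers are always valid for the problem in which all points are marked. So the bounds $m$ and $r$ hold in the blind run. For the actual marks, a default answer is valid if, for every $j>j_0$, at least $pj/4$ of the $j$ heaviest points are marked. By the last assertion of Lemma~\ref{lem:blind} and a Chernoff bound, this holds for all calls of the blind run with probability at least $1-1/n\ge1-\eps$. The two runs then coincide. So the blind run is faithful with probability at least $1-2\eps$, and $r=\Omega(1/(\eps p))=\Omega(\sigma/(\eps\log n))$.

\paragraph{Part b), the bound $\Omega(1/\eps)$}
Take $p=1/2$. Add to the universe $n^3$ points that are never inserted, and choose one of them, $y$, at random. The distance from $y$ to each unmarked input point is $1$, and all other distances between distinct points are $2$. This is a metric.

Let $y'$ be another added point. The ratio of the costs of $\{y\}$ and $\{y'\}$ is $2^{-z}+(1-2^{-z})\beta$ on the input, and it is the same expression with $\beta'$ on the output. For an $\eps$-coreset, the second ratio is at least $1-2\eps$ times the first. This gives $\beta'\ge(1-2\eps)\beta-2\eps$, so a correct run is faithful.

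The default answers are those of the metric with all distances equal to $2$. The blind run is independent of $y$, so it queries a distance involving $y$ with probability at most $4n^2/n^3\le\eps$. Otherwise the two runs coincide. Lemma~\ref{lem:blind} gives $r=\Omega(1/\eps)$.

\paragraph{Part b), the bound $\Omega(k)$}
We include a version of the known argument~\cite{MP04,BCLP23}. Insert $n$ unit-weight points with independent uniform colors from $\{1,\dots,k\}$. Points of the same color are at distance $1$, and the other pairs are at distance $5n$. Suppose that $r\le k/100$.

At most $n/5$ points take part in more than $k/10$ queries. Fix a point $x$, the other colors, and the random bits. Until a query involving $x$ returns $1$, the queries do not depend on the color of $x$. So one of the first $\lfloor k/10\rfloor$ such queries returns $1$ with probability at most $1/10$. Hence, for a uniformly random point $x$, with probability at least $7/10-m/n>1/2$, no query involving $x$ returns $1$ and $x$ is not in the final output.

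In this case the algorithm gives the same output on the metric in which $x$ is moved to distance $5n$ from all other points. But there every $\eps$-coreset contains $x$. Indeed, for an output without $x$, the solution $\{x\}$ forces the total weight to be at most $2n$. A solution with one point of each color present among the other points then costs at most $2n$ on the output and at least $5n$ on the input. So the algorithm fails with probability more than $1/2$, a contradiction.
\end{proof}

\appendix
\section{Proof of Corollary~\ref{cor:blackbox}}
\label{app:blackbox}
We construct a sensitivity algorithm. The sensitivity of a point can only grow when other points are removed, so we may bound it within any subset. Split the input into $O(\log n)$ classes in which the weights differ by a factor of at most $2$. We treat each class as a unit-weight set $Y$, and double the resulting bounds.

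Let $N=|Y|$. If $N\le8s_0$, give every point the bound $1$. Otherwise, take a random split into $p=\lceil N/(8s_0)\rceil\le N/(4s_0)$ blocks. Run the static algorithm on each block, and flag the points that it returns. At most $N/4$ points are flagged. Repeat this $\Theta(\log n)$ times. Let $M=16(1+\delta)s_0$, and give the bound $4M/p$ to each point that is flagged in fewer than half of the rounds. Recurse on the other points, of which there are at most $N/2$.

W.h.p.\ all calls return $\frac12$-coresets. Suppose that $x$ is not in the coreset $C$ of its block $B$. Every weight in $C$ is at most $8(1+\delta)s_0$, so for every $S$,
\[
 c(S,x)\le c(S,B)\le2c(S,C)\le M\,c(S,B\setminus\{x\}).
\]
Now suppose that $c(S,x)>(4M/p)\,c(S,Y)$ for some $S$, and fix this $S$. Since $\E\,c(S,B\setminus\{x\})\le c(S,Y)/p$, the inequality $c(S,x)\le M\,c(S,B\setminus\{x\})$ holds with probability at most $1/4$ in each round. So w.h.p.\ $x$ is flagged in at least half of the rounds. By a union bound over $x$, all the bounds are valid w.h.p.

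One step of the recursion assigns bounds of sum at most $4MN/p=O((1+\delta)s_0^2)$, and there are $O(\log^2n)$ steps over all classes. A step on $N$ points takes time $O((N/s_0)\,t_0\log n)$, and $N$ at least halves in each step. This gives the stated values of $\sigma$ and $t$. \qed

\end{document}
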